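# Evidence Aggregation for Treatment Choice When the Research Process Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who bases a policy decision on existing studies rarely knows why those studies, and no others, were run. Their number, size and location may all have responded to earlier findings, so the sampling distribution that the minimax regret criterion requires is unknown. How much does she lose by not knowing it? Suppose that every study performed is reported, that each has a log-likelihood concave in its policy effect, and that the effect is Lipschitz across populations with a known constant $C$. We construct one non-randomized rule whose maximum regret, under every adaptive research process, is within an absolute constant factor of the minimax regret of a planner who knows the process and must allow for the Lipschitz constant $3C$. The number 3 is sharp over general spaces of populations. For Gaussian estimates, a simple kernel rule gives such a guarantee for any number above 3, and it can be made arbitrarily close to minimax regret under fixed designs. The analogous guarantee is impossible for squared-error estimation and for linear meta-regression.

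## 1 Introduction

Research on a policy accumulates in response to its own results. A promising pilot is replicated and a disappointing one is dropped. A surprising estimate in one country prompts a trial in a neighboring one, and an inconclusive literature leads a funder to commission a large experiment. A planner who later collects the studies sees their results, but not the rule that produced them. She does not know which studies would have been run had the early results been different.

This is a difficulty for the decision-theoretic approach to meta-analysis. Following Manski (2020), Ishihara and Kitagawa (2021) ask whether a policy should be adopted in a target population, given estimates from other populations and a bound on how much effects can differ. They derive the minimax regret rule among linear aggregation rules. Yata (2021) and Montiel Olea, Qiu and Stoye (2023) solve the problem over all rules. These papers treat the number of studies, their populations and their standard errors as constants. Regret, however, is an average over all the literatures that might have arisen. When research is adaptive, both the regret of a rule and the optimal rule depend on a process that the planner cannot observe. Can she still decide almost as well as if she knew it?

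We allow the population and protocol of each new study, and the decision to stop, to depend arbitrarily on earlier results. No study is hidden. Policy effects belong to the class $\mathcal T_C$ of $C$-Lipschitz functions on a metric space of populations, with $C$ known. Let $R_P^*(\mathcal T)$ be the minimax regret over $\mathcal T$ of an *informed* planner, who knows the research process $P$ and may use any randomized rule.

Our main result is that, for studies with concave log-likelihoods, one rule $\hat\delta^*$ satisfies
$$
\sup_{\tau\in\mathcal T_C}R_P(\tau,\hat\delta^*)\ \le\ 500\,R_P^*(\mathcal T_{3C})\qquad\text{for every process }P .
$$
The rule uses only the likelihood function of each study and its distance from the target. The bound holds in finite samples and does not depend on the number of studies or on the geometry of the populations. Besides Gaussian estimates, it covers counts and studies that report only a sign or a significance category.

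The factor 500 is not optimized, but the enlargement from $C$ to $3C$ is exact. Consider Gaussian studies and the simplest model of heterogeneity, in which each of infinitely many populations has an effect within $C$ of the target's. For every $\kappa<3$ and every rule, we find processes along which the rule's maximum regret stays bounded away from zero while $R_P^*(\mathcal T_{\kappa C})$ tends to zero. Knowledge of the research process is therefore worth at most a tripling of the heterogeneity bound, up to a constant factor in regret, and it can be worth that much.

For Gaussian estimates we also give a rule that is easy to compute. It forms triangular-kernel averages of the estimates over a grid of bandwidths, measured in units of the policy effect. It then follows the sign of the widest average whose magnitude exceeds its own bandwidth. This rule works for any enlargement above 3, and with enlargement 11 its regret factor is below 5.7. A variant is within a factor $1+\varepsilon$ of minimax regret under every fixed design. In contrast, a rule that is exactly minimax regret under every fixed design has no guarantee of our kind for any enlargement.

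Two further results show that the conclusion is special. First, it fails for estimation. With a fixed design, Ishihara and Kitagawa (2021) show that the maximum regret and maximum root mean squared error of a linear aggregate agree up to constants. With an unknown process the two problems separate: no estimator comes within a constant factor of the informed minimax risk, even without heterogeneity. Second, the conclusion fails for linear meta-regression, their other leading parameter space, however much the bound on the slope is enlarged.

The next subsection discusses earlier work. Section 2 sets up the problem and derives the main result. Section 3 presents the kernel rule and makes the comparisons with fixed-design rules, estimation and meta-regression. Section 4 concludes. Proofs not given in the text are in Appendix A.

### 1.1 Related Literature

We use the minimax regret framework of Manski (2004) and Stoye (2009, 2012). The closest papers are those of Ishihara and Kitagawa (2021), Yata (2021) and Montiel Olea, Qiu and Stoye (2023). The tent functions and triangular weights used below appear in their fixed-design solutions and go back to the least favorable families of Donoho (1994). Adusumilli (2022) studies minimax regret under sequential sampling when the decision maker chooses the sampling and stopping rules. Our planner neither chooses nor knows them.

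The dependence of later studies on earlier ones is analyzed by Ellis and Stewart (2009) and Kulinskaya, Huggins and Dogo (2016). Ter Schure and Grünwald (2019) call it accumulation bias. They argue that the underlying process can never be fully known, and show that likelihood ratio tests retain their type I error control under it. Kirichenko and Grünwald (2020) study minimax estimation rates when an adversary chooses the stopping time. Delattre and Gaïffas (2011) and Lattimore (2023) give upper and lower bounds for regression with adaptively generated covariates. These results establish validity, or measure error against the realized sample size or design. We compare a rule, process by process, with the best procedure that knows the process.

Procedures based on the likelihood do not depend on the stopping rule (Berger and Wolpert, 1988), and Cattaneo (2013) develops decision rules on this basis. Our result gives such a rule a finite-sample frequentist optimality property under all stopping and sampling rules at once. Lim and Park (2026) observe that the fixed-design minimax regret rule can disregard strong evidence from a distant study, which makes it unattractive after the data are seen. Theorem 4(iii) uses the same feature to show a failure in ex ante regret.

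The proofs borrow mixtures of likelihood ratios from Robbins (1970), and the construction of a procedure from pairwise comparisons from Birgé (1983). The scan over bandwidths resembles that of Lepski (1990), although its threshold and purpose differ. The proof of Theorem 2 contains the standard second-moment calculation for sparse mixtures (Ingster, 1997).

## 2 A treatment rule for all research processes

### 2.1 Setting

Populations are points of a separable metric space $(\mathcal X,d)$, and the target population is $x_0\in\mathcal X$. The effect of the policy in population $x$, net of its cost in the target, is $\tau(x)$. We write $\tau_0=\tau(x_0)$. The parameter space is
$$
\mathcal T_C\equiv\{\tau:\ |\tau(x)-\tau(x')|\le C\,d(x,x')\ \text{ for all }x,x'\},
$$
where $C\ge0$ is known. Pairwise bounds $|\tau_k-\tau_l|\le C_{kl}$, as in Example 2 of Ishihara and Kitagawa (2021), are covered by taking $d$ to be the shortest-path metric that they generate.

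Study $k$ has a population $x_k\in\mathcal X$ and a protocol $e_k$, which specifies such things as the sample size. Given these and the past, it reports an outcome $y_k$ with density $p_{e_k}(\,\cdot\mid\tau(x_k))$, where $p$ is known and jointly measurable. Let $\ell_k(u)\equiv\log p_{e_k}(y_k\mid u)$.

**Assumption 1.** For every protocol and outcome, $\ell_k$ is finite and concave on $\mathbb R$.

**Example 1** (Gaussian studies). The protocol is a standard error $\sigma_k\in(0,\infty)$ and the outcome is an estimate $\hat\tau_k\sim\mathcal N(\tau(x_k),\sigma_k^2)$.

**Example 2** (Counts and coarse reports). Assumption 1 holds if $y_k$ is binomial with log odds $\tau(x_k)$, or Poisson with log mean $\tau(x_k)$, in each case up to a known offset. It also holds if a Gaussian study reports only which of several prespecified intervals contains its estimate.

**Definition 1** (Research process). A research process $P$ is a sequence of Markov kernels. Given the record of the studies performed so far, the next kernel either stops or selects the next pair $(x_k,e_k)$. The kernels do not depend on $\tau$. The number of studies $K\ge1$ is almost surely finite under every Lipschitz $\tau$. The process is a *fixed design* if $K$ and all $(x_k,e_k)$ are non-random.

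The planner observes $\mathbf D=(x_k,e_k,y_k)_{k=1}^K$. Define
$$
L(\tau',\tau)\equiv\exp\sum_{k=1}^K\big\{\ell_k(\tau'(x_k))-\ell_k(\tau(x_k))\big\}.
$$
On each event $\{K=n\}$, the kernels of $P$ cancel from the ratio of the densities of $\mathbf D$. Summing over $n$ gives, for every process and every measurable $G\ge0$,
$$
E_{\tau'}[G(\mathbf D)]=E_\tau[G(\mathbf D)\,L(\tau',\tau)].\tag{1}
$$
Our upper bounds use no other property of $P$.

### 2.2 Welfare and regret

A treatment rule is a measurable map $\hat\delta$ from records to $[0,1]$, giving the probability of adoption. Its welfare loss and regret are
$$
\mathrm{loss}(\tau,\hat\delta)\equiv\tau_0\big(\mathbf 1\{\tau_0\ge0\}-\hat\delta(\mathbf D)\big),\qquad R_P(\tau,\hat\delta)\equiv E_\tau[\mathrm{loss}(\tau,\hat\delta)],
$$
where the expectation is taken under $P$. The informed planner's minimax regret is
$$
R_P^*(\mathcal T)\equiv\inf_{\hat\delta}\,\sup_{\tau\in\mathcal T}R_P(\tau,\hat\delta).
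$$

**Definition 2** (Competitive rules). A rule $\hat\delta$ is *$(A,\kappa)$-competitive* if
$$
\sup_{\tau\in\mathcal T_C}R_P(\tau,\hat\delta)\le A\,R_P^*(\mathcal T_{\kappa C})\quad\text{for every research process }P.
$$
It *fails at level $\kappa$* if there are processes $P_n$ such that
$$
R_{P_n}^*(\mathcal T_{\kappa C})\to0\qquad\text{and}\qquad\liminf_{n}\,\sup_{\tau\in\mathcal T_C}R_{P_n}(\tau,\hat\delta)>0 .
$$

A rule that fails at level $\kappa$ is not $(A,\kappa)$-competitive for any finite $A$. Comparing a procedure with an informed but slightly handicapped rival is familiar from competitive analysis (Sleator and Tarjan, 1985).

Under a Gaussian fixed design, the handicap costs at most a factor $\kappa$. Dividing the data by $\kappa$ maps $\mathcal T_{\kappa C}$ to $\mathcal T_C$ and reduces the noise, which a randomized rule can add back. Hence $R_P^*(\mathcal T_{\kappa C})\le\kappa R_P^*(\mathcal T_C)$ in that case.

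The following lemma compares a rule with the informed planner without solving the latter's problem.

**Lemma 1.** *Let $\tau\in\mathcal T$ with $\tau_0\ne0$. Let $\nu$ be a $\sigma$-finite measure on a measurable family of functions $\tau'\in\mathcal T$ with $\tau_0'\tau_0<0$. If $\int L(\tau',\tau)\,d\nu(\tau')\ge1$ on an event $F$, then for every process $P$,*
$$
|\tau_0|\Pr\nolimits_\tau(F)\le\Big(1+\int\frac{|\tau_0|}{|\tau_0'|}\,d\nu(\tau')\Big)R_P^*(\mathcal T).
$$

*Proof.* Suppose that $\tau_0>0$, the other case being symmetric. Let $\hat\delta$ be any rule, with maximum regret $R$ over $\mathcal T$. We have
$$
\mathbf 1_F\le(1-\hat\delta)+\hat\delta\int L(\tau',\tau)\,d\nu(\tau').
$$
Taking expectations and using (1),
$$
\Pr\nolimits_\tau(F)\le E_\tau[1-\hat\delta]+\int E_{\tau'}[\hat\delta]\,d\nu\le\frac R{\tau_0}+\int\frac R{|\tau_0'|}\,d\nu .
$$
Multiply by $\tau_0$ and take the infimum over $\hat\delta$. ∎

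It is therefore enough to find a rule with the following property. Whenever it makes the wrong decision at $\tau$, a mixture of alternatives of the opposite sign fits the data at least as well as $\tau$ does. The mixture may depend on $\tau$, but not on the data or the process.

### 2.3 A competitive rule and the critical enlargement

Let $b(x)\equiv C\,d(x,x_0)$ and $b_k\equiv b(x_k)$, so that $b_k$ bounds the bias of study $k$. For $h>0$, define the tent function
$$
f_h(x)\equiv\max\{h-b(x),0\}.
$$
For $t>0$ and a function $g\ge0$, let
$$
\begin{aligned}
\Lambda_+(t,g)&\equiv\sum_{k=1}^K\big\{\ell_k(t-b_k-g(x_k))-\ell_k(t-b_k)\big\},\\
\Lambda_-(t,g)&\equiv\sum_{k=1}^K\big\{\ell_k(-t+b_k+g(x_k))-\ell_k(-t+b_k)\big\}.
\end{aligned}
$$
The first statistic is the gain in log-likelihood from subtracting $g$ from the smallest effects compatible with $\tau_0=t$. The second is its mirror image for $\tau_0=-t$.

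**Lemma 2.** *Under Assumption 1, the following hold for every record.*

*(a) Let $\tau\in\mathcal T_C$ and $g\ge0$. If $\tau_0=t$, then $\log L(\tau-g,\tau)\ge\Lambda_+(t,g)$. If $\tau_0=-t$, then $\log L(\tau+g,\tau)\ge\Lambda_-(t,g)$.*

*(b) If $2h\le t+t'$, then $\Lambda_+(t,2f_h)+\Lambda_-(t',2f_h)\ge0$.*

*(c) If $g,g'\ge0$, then $\Lambda_\pm(t,g+g')\le\Lambda_\pm(t,g)+\Lambda_\pm(t,g')$.*

*Proof.* By concavity, $\ell_k(u+v)-\ell_k(u)$ is nonincreasing in $u$ for each $v\ge0$. This gives (c) term by term. It also gives (a), because $\tau(x_k)\ge t-b_k$ in the first case and $\tau(x_k)\le-t+b_k$ in the second.

For (b), a study with $b_k\ge h$ contributes zero. If $b_k<h$, put $v=2(h-b_k)$. Then $-t'+b_k\le t-b_k-v$, and so
$$
\ell_k(-t'+b_k+v)-\ell_k(-t'+b_k)\ge\ell_k(t-b_k)-\ell_k(t-b_k-v).\qquad∎
$$

Parts (a) and (b) indicate where the number 3 comes from. Take one hypothesis with $\tau_0=t$ and another with $\tau_0=-t'$. On every record, at least one of them fits no worse after being moved toward the other by $2f_h$. If $\max\{t,t'\}<2h\le t+t'$, the move reverses the sign of the target effect, and it raises the Lipschitz constant from $C$ to at most $3C$.

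The obstacle is that the admissible range of $h$ depends on both $t$ and $t'$, whereas the mixture in Lemma 1 may depend only on the true one. When $t/t'$ is large, this range is so narrow that a mixture of tents gives it little weight. We overcome this with part (c). We split $2f_h$ into one piece that depends on the exact value of $h$ and five pieces that depend only on its order of magnitude. The five coarse pieces can be given large weights.

For $t>0$, let $\mu_t$ be the measure on functions $g$ that is the sum of the following three parts.

| Part | Function $g$ | Range | Weight |
|---|---|---|---|
| I | $2f_{t(1+u)/2}$ | $0<u\le16$ | $16u\,du$ |
| II | $\tfrac25f_{2^lt}$ | $l=2,3,\dots$ | $16\cdot2^{l/2}$ |
| III | $2(f_{ut}-f_{2^lt})$ | $l=2,3,\dots$ and $2\cdot2^l<u<5\cdot2^l$ | $16\cdot2^{-l/2}\,du$ |

Each of these functions is nonnegative and is a 2-Lipschitz function of $b(x)$. Hence $\tau\pm g\in\mathcal T_{3C}$ whenever $\tau\in\mathcal T_C$.

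The quantity $g(x_0)-t$ equals $ut$ in part I. It is at least $\frac3{20}2^lt$ in part II and at least $\frac742^lt$ in part III. Since $\sum_{l\ge2}2^{-l/2}<1.71$,
$$
\int\frac{t}{g(x_0)-t}\,d\mu_t(g)\le256+16\Big(\frac{20}3+\frac{12}7\Big)\cdot1.71<499.\tag{2}
$$

Define
$$
S_\pm(t)\equiv\int\exp\Lambda_\pm(t,g)\,d\mu_t(g)\in(0,\infty].
$$
We read $S_+(t)>1$ as saying that the value $\tau_0=t$ is rebutted, and $S_-(t)>1$ as saying that $\tau_0=-t$ is rebutted. The key step is that a positive and a negative value never both escape rebuttal.

**Lemma 3.** *Under Assumption 1, $\max\{S_+(t),S_-(t')\}>1$ for every record and all $t,t'>0$.*

*Proof.* Replacing each $\ell_k(u)$ by $\ell_k(-u)$ exchanges $S_+$ and $S_-$, so we may assume that $q\equiv t/t'\ge1$. Let $\operatorname{av}$ denote the uniform average over
$$
h\in J\equiv\Big(\frac t2+\frac{t'}4,\ \frac t2+\frac{t'}2\Big).
$$
Lemma 2(b) applies to every $h\in J$.

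In part I of $\mu_t$, the functions $2f_h$ with $h\in J$ correspond to $u\in(\frac1{2q},\frac1q)$, where the density is at least $8/q$. By Jensen's inequality,
$$
S_+(t)\ge\frac4{q^2}\exp\operatorname{av}\Lambda_+(t,2f_h).\tag{3}
$$

*Case $q<16$.* In part I of $\mu_{t'}$, the same functions correspond to $u\in(q-\frac12,q)\subset(0,16]$, where the density is at least $8q$. Therefore
$$
S_-(t')\ge4q\exp\operatorname{av}\Lambda_-(t',2f_h).
$$
Together with (3) and Lemma 2(b), this gives $S_+(t)S_-(t')\ge16/q>1$.

*Case $q\ge16$.* Choose $l\ge2$ with $2^{l+2}\le q<2^{l+3}$. Write
$$
2f_h=g_h+5g,\qquad g_h\equiv2(f_h-f_{2^lt'}),\qquad g\equiv\tfrac25f_{2^lt'} .
$$
As $h$ ranges over $J$, the ratio $h/t'$ ranges over an interval of length $1/4$ inside $(2\cdot2^l,5\cdot2^l)$. Parts III and II of $\mu_{t'}$ give, respectively,
$$
S_-(t')\ge4\cdot2^{-l/2}\exp\operatorname{av}\Lambda_-(t',g_h),\qquad S_-(t')\ge16\cdot2^{l/2}\exp\Lambda_-(t',g).
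$$
By Lemma 2(b) and (c), for every $h\in J$,
$$
\Lambda_+(t,2f_h)+\Lambda_-(t',g_h)+5\Lambda_-(t',g)\ge0.
$$
Multiplying (3) by the first bound and by the fifth power of the second, we obtain
$$
S_+(t)\,S_-(t')^6\ge\frac{16^6\,4^l}{q^2}>\frac{16^6}{64}>1.\qquad∎
$$

Our rule adopts the policy unless every positive value of the target effect is rebutted:
$$
\hat\delta^*(\mathbf D)\equiv\mathbf 1\{S_+(t)\le1\text{ for some }t>0\}.
$$
This rule is measurable. Keeping only finitely many $l$ in $\mu_t$ gives approximations to $S_+(t)$ that are continuous in $t$, measurable in $\mathbf D$, and increase to $S_+(t)$. On each compact interval of values of $t$, the minimum of $S_+$ is therefore attained and is the limit of their minima.

Now let $\tau\in\mathcal T_C$. If $\tau_0=t>0$, the rule errs only when $S_+(t)>1$. By Lemma 2(a), we then have $\int L(\tau-g,\tau)\,d\mu_t(g)>1$. If $\tau_0=-t'<0$, the rule errs only when $S_+(t)\le1$ for some $t$. Lemma 3 then gives $S_-(t')>1$, and so $\int L(\tau+g,\tau)\,d\mu_{t'}(g)>1$.

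In both cases, the alternatives lie in $\mathcal T_{3C}$. Their target effects have the opposite sign to $\tau_0$ and magnitude $g(x_0)-|\tau_0|$. Lemma 1 and (2) now yield the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $(\mathcal X,d)$ and every $C\ge0$, the non-randomized rule $\hat\delta^*$ is $(500,3)$-competitive.*

The next theorem shows that 3 cannot be reduced, whatever the regret factor. Let $\mathcal X=\{x_0,1,2,\dots\}$, with $d(x_0,k)=1$ and $d(k,l)=2$ for distinct $k,l\ge1$. On this space, $\mathcal T_C=\{\tau:|\tau(k)-\tau_0|\le C\text{ for all }k\}$.

**Theorem 2.** *Consider Gaussian studies on this space, with $C=1$. For every $\kappa\in[1,3)$, every treatment rule, randomized or not, fails at level $\kappa$.*

To see the idea, suppose that a study of the target reports a small but significant positive effect, and that many other studies are centered near $-1$. Under a fixed design the planner must adopt. But the target effect might be near $-2$, with a small group of populations near $-3$ that is hidden in the crowd. Researchers who suspect which group this is may stop because it confirmed their suspicion. A planner who knows their stopping rule knows where to look. For $\kappa<3$, what she finds there rules out a positive target effect.

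**Remark 1** (Conditional guarantees). Identity (1), and hence Lemma 1, remain valid if every expectation includes a common weight $\omega(\mathbf D)\ge0$. The same rule $\hat\delta^*$ therefore satisfies
$$
\sup_{\tau\in\mathcal T_C}E_\tau[\omega\cdot\mathrm{loss}(\tau,\hat\delta^*)]\le500\,\inf_{\hat\delta}\sup_{\tau\in\mathcal T_{3C}}E_\tau[\omega\cdot\mathrm{loss}(\tau,\hat\delta)]\tag{4}
$$
for all $P$ and all $\omega$. For instance, $\omega$ may be the unknown probability that a given literature is brought to the planner's attention.

## 3 Extensions and discussion

Throughout this section, studies are Gaussian as in Example 1.

### 3.1 A simple kernel rule

For $h>0$, define
$$
M(h)\equiv\sum_{k=1}^K\frac{f_h(x_k)\hat\tau_k}{\sigma_k^2},\qquad W(h)\equiv\sum_{k=1}^K\frac{f_h(x_k)}{\sigma_k^2},\qquad V(h)\equiv\sum_{k=1}^K\frac{f_h(x_k)^2}{\sigma_k^2}.
$$
When $W(h)>0$, the ratio $M(h)/W(h)$ is a linear aggregate of the studies whose bias bound is below $h$.

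Fix a grid ratio $\rho>1$, a margin $z\ge0$ and any default rule $\hat\delta_0$. The rule $\hat\delta_{\rho,z}$ is computed as follows.

1. Call the bandwidth $h_j=\rho^j$, $j\in\mathbb Z$, *decisive* if $|M(h_j)|>h_jW(h_j)+z$.
2. If some bandwidth is decisive, take the largest one and adopt the policy if and only if $M(h_j)>0$.
3. If no bandwidth is decisive, follow $\hat\delta_0$.

Step 2 is well defined because no bandwidth above $\max_k|\hat\tau_k|$ is decisive.

**Theorem 3.** *For every default rule, $\hat\delta_{\rho,z}$ is $(A,\kappa)$-competitive with $\kappa=2\rho^2+2\rho-1$ and*
$$
A=1+e^{(\kappa-1)z}\,\frac{\rho+1}{\rho-1}+\sum_{l=0}^\infty\frac1{\min\{(\kappa-1)v_l-1,\ 1+2v_l\}}<\infty,\qquad v_l\equiv\frac{\rho^l}{1+\rho}.
$$

Every $\kappa>3$ arises from some $\rho>1$. Table 1 evaluates the formula for three grids.

**Table 1.** Constants in Theorem 3 for $z=0$.

| $\rho$ | $\kappa$ | Upper bound on $A$ |
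|---|---|---|
| 1.2 | 4.28 | 20 |
| 1.5 | 6.5 | 8.6 |
| 2 | 11 | 5.7 |

### 3.2 Comparison with the fixed-design minimax regret rule

Let
$$
r(\mathbf D)\equiv\sup_{h>0}\,h\,\Phi\big(-\sqrt{V(h)}\big).
$$
Under a fixed design, $h\Phi(-\sqrt{V(h)})$ is the Bayes regret for the uniform prior on $\{f_h,-f_h\}$. Thus $r(\mathbf D)$ is at most the minimax regret over $\mathcal T_C$ that an analyst would compute by treating the realized design as fixed. Put $c\equiv1/\Phi(-1)<6.31$.

**Theorem 4.** *(i) For every process and every $\tau\in\mathcal T_C$,*
$$
E_\tau\Big[\frac{\mathrm{loss}(\tau,\hat\delta_{\rho,z})}{r(\mathbf D)}\Big]\le c\,\rho(1+\rho)\Big(e^z+\frac1{\rho-1}\Big).
$$

*(ii) Let $z>0$. For every fixed design $P$ and every $\tau\in\mathcal T_C$,*
$$
R_P(\tau,\hat\delta_{\rho,z})\le R_P(\tau,\hat\delta_0)+\frac{c\,\rho\,e^{-z}}{(\rho-1)z}\,R_P^*(\mathcal T_C).
$$

*(iii) Let $C=1$, and suppose that $\mathcal X$ contains a point at distance 1 from $x_0$. A rule that is minimax regret over $\mathcal T_1$ under every fixed design fails at every level $\kappa\ge1$. So does the linear aggregation rule of Ishihara and Kitagawa (2021), applied to the realized design.*

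Part (i) involves no enlargement of $C$. It says that the regret computed as if the design were fixed remains a valid scale for the loss of $\hat\delta_{\rho,z}$ under every process, with no iterated-logarithm correction. Data-dependent bounds of this form are advocated by Grünwald (2023).

For part (ii), take the default to be a minimax regret rule for the realized design. For any $\varepsilon>0$ and $\kappa>3$, we obtain a competitive rule that is within a factor $1+\varepsilon$ of minimax regret under every fixed design. The factor $A$ then grows polynomially in $1/\varepsilon$. Part (iii) shows that $\varepsilon=0$ cannot be reached.

### 3.3 Comparison with estimation

Suppose that there is no heterogeneity, so that $C=0$ and $\tau$ is a scalar. The rule that follows the sign of the precision-weighted mean errs only when $L(-\tau,\tau)\ge1$. By Lemma 1, its maximum regret is at most twice the informed minimax regret under every process. Estimation has no such property, even in this model.

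**Theorem 5.** *Let $C=0$. For every estimator $T(\mathbf D)$ and every $A<\infty$, there is a process with at most two studies under which*
$$
\sup_\tau E_\tau[(T-\tau)^2]>A\,\inf_{T'}\sup_\tau E_\tau[(T'-\tau)^2].
$$

### 3.4 Meta-regression and other convex parameter spaces

In the Lipschitz class, the least favorable functions $f_h$ do not depend on where the studies are located. In meta-regression they do. Let
$$
\mathcal X=\{0\}\cup[1,2],\qquad x_0=0,\qquad\mathcal T_C^{\rm meta}\equiv\{x\mapsto\beta_0+\beta x:\ \beta_0\in\mathbb R,\ |\beta|\le C\}.
$$

**Theorem 6.** *For every rule $\hat\delta$, there are processes $P_n$ such that $R^*_{P_n}(\mathcal T^{\rm meta}_\infty)\to0$ and*
$$
\liminf_n\sup_{\tau\in\mathcal T_1^{\rm meta}}R_{P_n}(\tau,\hat\delta)\ge3/32.
$$

When the design is fixed, however, a conditional guarantee like (4) holds for general convex parameter spaces. Let $\mathcal T\subset\mathbb R^{K+1}$ be a nonempty closed convex set of vectors $(\tau_0,\dots,\tau_K)$. Suppose that it is symmetric about zero and invariant to the addition of a common constant, which is Assumption 1 of Ishihara and Kitagawa (2021). Redefine $f_h$ as the minimizer of $\sum_{k=1}^K\tau_k^2/\sigma_k^2$ over $\{\tau\in\mathcal T:\tau_0=h\}$, and construct $\hat\delta_{\rho,z}$ as before.

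**Theorem 7.** *For such a set $\mathcal T$ and a fixed design, with $A$ and $\kappa$ as in Theorem 3,*
$$
\sup_{\tau\in\mathcal T}E_\tau[\omega\cdot\mathrm{loss}(\tau,\hat\delta_{\rho,z})]\le A\,\inf_{\hat\delta}\sup_{\tau\in\kappa\mathcal T}E_\tau[\omega\cdot\mathrm{loss}(\tau,\hat\delta)]
$$
*for every weight $\omega(\mathbf D)\ge0$.*

## 4 Conclusion

The minimax regret criterion is defined by a sampling distribution, and in meta-analysis that distribution is seldom known. With Lipschitz effects and concave log-likelihoods, one rule nevertheless competes with the informed planner under every research process, once the informed planner's heterogeneity bound is tripled. No smaller enlargement suffices in general.

Some questions are left open. First, we have not determined the best regret factor at $\kappa=3$. Second, Theorem 2 uses an unbounded number of well-separated populations, and the critical enlargement may be smaller when there are few covariates. Third, the planner is assumed to know $C$ and to see every study that was performed, so the results do not cover selective publication.

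## Appendix A. Proofs and Lemmas

### A.1 Upper bounds

By symmetry, it suffices to consider $\tau_0=t>0$. Write $\langle f,g\rangle=\sum_kf(x_k)g(x_k)/\sigma_k^2$. For $\tau\in\mathcal T_C$, we have $\tau\ge t-b$, and $t-b=f_h+t-h$ wherever $f_h>0$. Also $0\le f_h\le h$. Hence
$$
\langle f_h,\tau\rangle\ge V(h)+(t-h)W(h),\qquad0\le V(h)\le hW(h).\tag{A.1}
$$
The Gaussian likelihood gives $\log L(\tau-\lambda f_h,\tau)=\lambda\{\langle f_h,\tau\rangle-M\}-\lambda^2V/2$, where we omit the argument $h$. Therefore, for $\lambda>0$,
$$
\log L(\tau-\lambda f_h,\tau)\ge\lambda\{V+(t-h)W-M\}-\lambda^2V/2.\tag{A.2}
$$
For $\lambda\ge2$, the coefficient of $V$ is nonpositive. Using $V\le hW$, we then get
$$
\log L(\tau-\lambda f_h,\tau)\ge\lambda\{(t-\lambda h/2)W-M\}.\tag{A.3}
$$

Let $i$ be the largest integer with $h_i\le t/(1+\rho)$. Then $h_i>t/\{\rho(1+\rho)\}$, and $h_{i+1+l}>v_lt$ for $l\ge0$. Define the events
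$$
F_i\equiv\{M(h_i)\le h_iW(h_i)+z\},\qquad N_j\equiv\{M(h_j)<-h_jW(h_j)-z\}.
$$
Outside $F_i$, the bandwidth $h_i$ is decisive with a positive sign. The rule can then reject only if a larger bandwidth is decisive with a negative sign. Thus
$$
\{\hat\delta_{\rho,z}<1\}\subset F_i\cup\bigcup_{j>i}N_j.\tag{A.4}
$$

**Proof of Theorem 3.** Let $\lambda_i=2(t/h_i-1)$, which lies in $[2\rho,\kappa-1)$. For $j>i$, let $\lambda_j=\min\{\kappa-1,\,2+2t/h_j\}\ge2$. Put $\tau^j=\tau-\lambda_jf_{h_j}$ for $j\ge i$. Each $\tau^j$ belongs to $\mathcal T_{\kappa C}$.

Since $t-\lambda_ih_i/2=h_i$, inequality (A.3) gives $L(\tau^i,\tau)\ge e^{-(\kappa-1)z}$ on $F_i$. Moreover,
$$
-\tau_0^i=t-2h_i\ge t\,\frac{\rho-1}{\rho+1}.
$$
For $j=i+1+l$, we have $t-\lambda_jh_j/2\ge-h_j$, so (A.3) gives $L(\tau^j,\tau)\ge1$ on $N_j$. Moreover,
$$
-\tau_0^j=\min\{(\kappa-1)h_j-t,\ t+2h_j\}\ge t\min\{(\kappa-1)v_l-1,\ 1+2v_l\}.
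$$
This is positive, because $(\kappa-1)v_0-1=(2\rho+3)(\rho-1)/(1+\rho)$. It grows geometrically in $l$, so $A$ is finite.

Let $\nu$ put mass $e^{(\kappa-1)z}$ on $\tau^i$ and mass 1 on each $\tau^j$ with $j>i$. Lemma 1, applied to the right-hand side of (A.4), gives the result. ∎

**Proof of Theorem 4(i) and (ii).** For $\theta\in(0,1]$, we have $f_{\theta h}\le\theta f_h$, and hence $V(\theta h)\le\theta^2V(h)$. Taking $\theta=1/\max\{1,\sqrt{V(h)}\}$ gives $r(\mathbf D)\ge\theta h\Phi(-1)$. With $u_j\equiv t/h_j$, it follows that
$$
\frac t{r(\mathbf D)}\le c\,u_j\max\{1,\sqrt{V(h_j)}\}\le c\,u_j\,e^{V(h_j)/2}\quad\text{for all }j.\tag{A.5}
$$

On $N_j$, apply (A.2) with $\lambda=1+u_j$ and use $tW\ge u_jV$. The log-likelihood ratio is at least $\lambda^2V/2+\lambda z$, which is at least $V/2+(1+u_j)z$. On $F_i$, apply (A.2) with $\lambda=1$ and use $t\ge2h_i$. The log-likelihood ratio is at least $V/2-z$.

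By (1), likelihood ratios have expectation one. Combining these bounds with (A.5),
$$
E_\tau\Big[\frac{t\,\mathbf 1_{N_j}}{r(\mathbf D)}\Big]\le c\,u_je^{-(1+u_j)z},\qquad E_\tau\Big[\frac{t\,\mathbf 1_{F_i}}{r(\mathbf D)}\Big]\le c\,u_ie^z.\tag{A.6}
$$
Part (i) follows from (A.4) and (A.6), since $u_i<\rho(1+\rho)$ and $\sum_{j>i}u_j<\rho(1+\rho)/(\rho-1)$.

For part (ii), note that
$$
\mathrm{loss}(\tau,\hat\delta_{\rho,z})\le\mathrm{loss}(\tau,\hat\delta_0)+t\sum_{j\in\mathbb Z}\mathbf 1_{N_j}.
$$
Under a fixed design, $r(\mathbf D)$ is a constant not exceeding $R_P^*(\mathcal T_C)$. The claim follows from (A.6) and
$$
\sum_{j\in\mathbb Z}u_je^{-zu_j}\le\frac\rho{\rho-1}\sum_{j\in\mathbb Z}\int_{u_j/\rho}^{u_j}e^{-zv}\,dv=\frac\rho{(\rho-1)z}.\qquad∎
$$

**Proof of Theorem 7.** Let $\tau\in\mathcal T$ with $\tau_0=t$. By invariance, $\tau+(h-t)\mathbf 1$ is feasible in the problem that defines $f_h$. The first-order condition is $\langle f_h,\tau+(h-t)\mathbf 1-f_h\rangle\ge0$, which is the first inequality in (A.1). The same condition at $\tau=0\in\mathcal T$ gives $V\le hW$. Hence (A.2) and (A.3) hold.

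The function $\sqrt{V(h)}$ is convex and vanishes at $h=0$. It is therefore identically zero or tends to infinity. At a decisive bandwidth, $V\le hW<|M|\le\sqrt{V\langle\hat\tau,\hat\tau\rangle}$, so that $0<V<\langle\hat\tau,\hat\tau\rangle$. The decisive bandwidths are thus bounded above, and the rule is well defined.

By convexity and symmetry, $\tau-\lambda f_h\in\kappa\mathcal T$ for $0\le\lambda\le\kappa-1$. The proof of Theorem 3 now applies, with the weighted form of Lemma 1 noted in Remark 1. ∎

### A.2 Lower bounds

Let $\eta_0\equiv\max_{u\ge0}u\Phi(-u)$. Following the sign of a study of the target with standard error $s$ has maximum regret $\eta_0s$.

Given a first-stage process and an event $B$ determined by its record, define $P[B,\epsilon]$ as follows. It runs the first stage and stops if $B$ occurs. Otherwise it adds one study of the target with standard error $\epsilon$.

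**Lemma 4.** *(a) For either fixed action and any $\mathcal T$,*
$$
R^*_{P[B,\epsilon]}(\mathcal T)\le\eta_0\epsilon+\sup\{|\tau_0|\Pr\nolimits_\tau(B):\ \tau\in\mathcal T,\ \text{the action is wrong at }\tau\}.
$$
*(b) The regret of any rule at $\tau$ under $P[B,\epsilon]$ is at least its regret under the first stage alone, minus $|\tau_0|\Pr_\tau(B^c)$.*

*Proof.* For (a), take the fixed action on $B$, and otherwise follow the sign of the added study. For (b), note that the two processes produce the same record on $B$ and that the loss lies in $[0,|\tau_0|]$. ∎

**Proof of Theorem 2.** Fix a rule $\hat\delta$ and put $a=(3-\kappa)/2\in(0,1]$. Let $Q_{n,s}$ be the fixed design with one study of the target, with standard error $s$, and one study of each population $1,\dots,n$, with standard error 1. For $I\subset\{1,\dots,n\}$, define
$$
\tau_0^+=a,\quad\tau^+(k)=a-1;\qquad\qquad\tau_0^I=a-2,\quad\tau^I(k)=a-1-2\cdot\mathbf 1\{k\in I\}.
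$$
All these functions belong to $\mathcal T_1$.

*Case 1: for every $s>0$, there is an $n(s)$ such that $E_{\tau^+}[\hat\delta]<1/2$ under $Q_{n(s),s}$.* Under this design, the regret of $\hat\delta$ at $\tau^+$ exceeds $a/2$. The minimax regret over $\mathcal T_\kappa$ is at most $\eta_0s$. Letting $s\to0$ shows that $\hat\delta$ fails.

*Case 2: there is an $s>0$ such that $E_{\tau^+}[\hat\delta]\ge1/2$ under $Q_{n,s}$ for all $n$.* Fix this $s$. The functions $\tau^+$ and $\tau^\emptyset$ differ only at $x_0$, where they differ by 2. By the Neyman–Pearson lemma, $E_{\tau^\emptyset}[\hat\delta]\ge\Phi(-2/s)$ under $Q_{n,s}$.

Draw $I$ by including each index independently with probability $p=n^{-2/3}$. The chi-squared divergence of the resulting mixture distribution of the data from the distribution under $\tau^\emptyset$ is
$$
\{1+p^2(e^4-1)\}^n-1\to0.
$$
The total variation distance therefore also tends to zero. In addition, $|I|\ge n^{1/3}/2$ with probability tending to one. Hence there are non-random sets $I_n$ with $|I_n|\to\infty$ such that, under $Q_{n,s}$,
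$$
E_{\tau^{I_n}}[\hat\delta]\ge\Phi(-2/s)-o(1).
$$

Let $B_n$ be the event that the average of the estimates from the populations in $I_n$ is at most $-\kappa$. Let $P_n=P[B_n,1/n]$, with first stage $Q_{n,s}$. Under $\tau^{I_n}$, this average has mean $a-3=-\kappa-a$ and variance $1/|I_n|$, so $\Pr(B_n)\to1$. By Lemma 4(b),
$$
\liminf_nR_{P_n}(\tau^{I_n},\hat\delta)\ge(2-a)\Phi(-2/s)>0.
$$
On the other hand, if $\tau\in\mathcal T_\kappa$ and $\tau_0=u>0$, the average has mean at least $u-\kappa$. Thus $\Pr_\tau(B_n)\le\Phi(-u\sqrt{|I_n|})$. Lemma 4(a), with the action of rejecting, gives
$$
R_{P_n}^*(\mathcal T_\kappa)\le\eta_0\big(n^{-1}+|I_n|^{-1/2}\big)\to0.\qquad∎
$$

**Proof of Theorem 4(iii).** Let $d(x',x_0)=1$. Consider the fixed design with an estimate $Y$ from $x_0$, with standard error 1, and an estimate $Y'$ from $x'$, with standard error $\sigma$.

The maximizer $h^\circ$ of $h\Phi(-h)$ is below 1, since this function is log-concave and $\Phi(-1)<\phi(1)$. Hence $f_{h^\circ}(x')=0$. The uniform prior on $\{f_{h^\circ},-f_{h^\circ}\}$ has Bayes regret $\eta_0$, and its Bayes rule $\mathbf 1\{Y\ge0\}$ is unique up to null sets. This rule has maximum regret $\eta_0$. It follows that every minimax regret rule equals it almost everywhere. Since it is linear, it is also the rule of Ishihara and Kitagawa (2021) for this design.

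Use this design as the first stage of $P[B,\sigma]$, with $B=\{Y'\ge\kappa\}$. Take $\tau(x)=\kappa+d(x,x_0)$, which belongs to $\mathcal T_1$. As $\sigma\to0$, we have $\Pr_\tau(B)\to1$. By Lemma 4(b), the regret at $\tau$ is at least $\kappa\Phi(-\kappa)-o(1)$.

If $\tau\in\mathcal T_\kappa$ and $\tau_0=-u<0$, then $\tau(x')\le\kappa-u$, and so $\Pr_\tau(B)\le\Phi(-u/\sigma)$. Lemma 4(a), with the action of adopting, bounds the informed minimax regret by $2\eta_0\sigma\to0$. ∎

**Proof of Theorem 5.** Fix an integer $N$ and let $s_j=2^{-j}$ for $j=1,\dots,N$. The first stage is one study. Its standard error is $s_j$ with probability $\gamma/s_j^2$, where $\gamma$ is the normalizing constant. Call its estimate $Y$. For $v\in[-2,2]$, let $B_v$ be the event that $|Y-v|$ is at most the realized standard error, and let $P_v=P[B_v,\sqrt\gamma]$.

An informed statistician can report $v$ on $B_v$ and the added estimate otherwise. With $u_j=|\tau-v|/s_j$, her risk at $\tau$ is at most
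$$
\gamma+\gamma\sum_{j=1}^Nu_j^2\Pr(|u_j+Z|\le1),\qquad Z\sim\mathcal N(0,1).
$$
The summand is at most $u_j^2\Phi(1-u_j)$, and $u_{j+1}=2u_j$. The risk is therefore at most $c_1\gamma$, for an absolute constant $c_1$.

On $B_v$, the estimator $T$ is a function $T_j(Y)$ of the first stage alone, and this function does not depend on $v$. Averaging its risk under $P_v$ at $\tau=v$ over $v\in[-2,2]$ gives at least
$$
\frac14\sum_{j=1}^N\frac\gamma{s_j^2}\int_{-1}^1\int_{y-s_j}^{y+s_j}(T_j(y)-v)^2\,\frac{\phi(1)}{s_j}\,dv\,dy\ \ge\ \frac{\phi(1)}3\,\gamma N .
$$
Here we used that the integral of $(T_j(y)-v)^2$ over an interval of length $2s_j$ is at least $2s_j^3/3$. For some $v$, the maximum risk of $T$ under $P_v$ is thus at least $\phi(1)\gamma N/3$. It remains to choose $N>3Ac_1/\phi(1)$. ∎

**Proof of Theorem 6.** The first stage draws $x$ uniformly from $[1,2]$ and runs one study there, with estimate $Y$ and standard error $\sigma\le1/256$.

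Consider the prior under which the intercept is $\pm1/4$ with equal probabilities and the slope is independently uniform on $[-1,1]$. Given $x$ and the intercept, $\tau(x)$ is uniform on an interval of length $2x$ centered at $\pm1/4$. The total variation distance between these two distributions is at most $1/4$, and adding noise does not increase it. Under the first stage alone, $\hat\delta$ therefore has average error probability at least $3/8$. Choose a line $\tau^*$ in the support of the prior at which its error probability is at least $3/8$.

Let $B=\{|Y-\tau^*(x)|\le\sqrt\sigma\}$. By Lemma 4(b), the regret of $\hat\delta$ at $\tau^*$ under $P[B,\sigma]$ is at least $3/32-o(1)$ as $\sigma\to0$.

Now let $\tau$ be any line whose intercept has the opposite sign to $\tau_0^*$. Put $\Delta=\tau-\tau^*$ and $m=|\Delta(0)|=|\tau_0|+1/4$. Under $\tau$, the event $B$ is $\{|\Delta(x)+\sigma Z|\le\sqrt\sigma\}$, where $Z$ is standard normal and independent of $x$.

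If the slope of $\Delta$ has magnitude at least $m/4$, conditioning on $Z$ gives $\Pr_\tau(B)\le8\sqrt\sigma/m$. Otherwise $|\Delta|\ge m/2$ on $[1,2]$. Since $\sqrt\sigma\le m/4$, the event $B$ then requires $\sigma|Z|\ge m/4$, which has probability at most $4\sigma/m$. In both cases, $|\tau_0|\Pr_\tau(B)\le8\sqrt\sigma$.

Lemma 4(a), with the action that is correct at $\tau^*$, gives $R^*_{P[B,\sigma]}(\mathcal T_\infty^{\rm meta})\le\eta_0\sigma+8\sqrt\sigma\to0$. ∎

## References

Adusumilli, K. (2022): "How to Sample and When to Stop Sampling: The Generalized Wald Problem and Minimax Policies," arXiv:2210.15841.

Berger, J. O. and R. L. Wolpert (1988): *The Likelihood Principle*, 2nd ed., Institute of Mathematical Statistics.

Birgé, L. (1983): "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

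Cattaneo, M. E. G. V. (2013): "Likelihood Decision Functions," *Electronic Journal of Statistics*, 7.

Delattre, S. and S. Gaïffas (2011): "Nonparametric Regression with Martingale Increment Errors," *Stochastic Processes and their Applications*, 121.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22.

Ellis, S. P. and J. W. Stewart (2009): "Temporal Dependence and Bias in Meta-Analysis," *Communications in Statistics: Theory and Methods*, 38.

Grünwald, P. (2023): "The E-Posterior," *Philosophical Transactions of the Royal Society A*, 381.

Ingster, Y. I. (1997): "Some Problems of Hypothesis Testing Leading to Infinitely Divisible Distributions," *Mathematical Methods of Statistics*, 6.

Ishihara, T. and T. Kitagawa (2021): "Evidence Aggregation for Treatment Choice," arXiv:2108.06473.

Kirichenko, A. and P. Grünwald (2020): "Minimax Rates without the Fixed Sample Size Assumption," arXiv:2006.11170.

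Kulinskaya, E., R. Huggins and S. H. Dogo (2016): "Sequential Biases in Accumulating Evidence," *Research Synthesis Methods*, 7.

Lattimore, T. (2023): "A Lower Bound for Linear and Kernel Regression with Adaptive Covariates," *Conference on Learning Theory*.

Lepski, O. V. (1990): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and its Applications*, 35.

Lim, C. and Y. Park (2026): "Dynamically Consistent Statistical Decisions," arXiv:2607.10519.

Manski, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72.

Manski, C. F. (2020): "Toward Credible Patient-Centered Meta-Analysis," *Epidemiology*, 31.

Montiel Olea, J. L., C. Qiu and J. Stoye (2023): "Decision Theory for Treatment Choice Problems with Partial Identification," arXiv:2312.17623.

Robbins, H. (1970): "Statistical Methods Related to the Law of the Iterated Logarithm," *Annals of Mathematical Statistics*, 41.

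Sleator, D. D. and R. E. Tarjan (1985): "Amortized Efficiency of List Update and Paging Rules," *Communications of the ACM*, 28.

Stoye, J. (2009): "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166.

ter Schure, J. and P. Grünwald (2019): "Accumulation Bias in Meta-Analysis: The Need to Consider Time in Error Control," arXiv:1905.13494.

Yata, K. (2021): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
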